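# A Single Tap Changer Makes Optimal Power Flow NP-Hard Although Every Fixed Ratio Has Zero Duality Gap

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Zero duality gap for the classical optimal power flow (OPF) problem has been claimed to carry over to variable transformer ratios. This paper locates the limit of that principle for OPF with linear costs, load over-satisfaction and no line flow limits. We consider a tree of resistive-inductive lines in which one transformer closes one loop. If the loop has at most two lines, the principle holds. If it has three lines, the gap is still zero for all limits when the ratio is fixed or complex-valued. Nevertheless, optimizing one continuous real ratio is NP-hard, and there can be exponentially many isolated optimal ratios. Unconditionally, the moment hierarchy can need order linear in the number of buses, and an exact semidefinite description of the convex hull of attainable squared voltages and costs can need superpolynomial size. These instances use exponentially precise voltage limits. With many tap changers in a meshed network, hardness holds for data from a fixed finite set and for an additive error proportional to the number of buses.**

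## I. INTRODUCTION

The optimal power flow (OPF) problem asks for a cheapest operating point of a power network. It is non-convex, but its semidefinite relaxation is often exact [2]. Under load over-satisfaction, exactness is guaranteed for trees and for networks with enough phase shifters [3]–[5]. Related guarantees hold for weakly cyclic networks whose cycles are triangles [6]. On the other hand, the duality gap can be nonzero [7], and the problem is NP-hard on trees [8] and strongly NP-hard in general [9].

Lavaei [1] proposed that zero duality gap for the classical problem carries over to contingency constraints, variable shunts and variable transformer ratios. For transformers, the argument given there covers a complex ratio. The same conclusion is stated for a real ratio, which models an ordinary tap changer, but its proof is omitted. A tighter convex model of the tap changer was later derived in [11], and it performs well on benchmark systems.

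The known hardness results do not settle this case. In [8] and [9], the problem is hard before any device is added. The hardness results for variable reactances in [10] concern the linearized model and use an unbounded number of devices. We ask whether *one* continuous tap changer can make the problem hard when *every* fixed ratio gives zero duality gap.

For linear costs, load over-satisfaction and no line flow limits, we construct networks with $n$ buses, one loop and one transformer that have the following properties.

- The duality gap is zero for all limits if the transformer is removed, if its ratio is fixed, or if its ratio is a complex variable.
- With a real ratio in $[0.95,1.05]$, the problem is NP-hard in the weak sense. It can have exactly $2^{(n-6)/8}$ optimal ratios.
- The moment hierarchy [12] can need order $\Omega(n)$. An exact semidefinite description of the convex hull of attainable squared voltages and costs can need size $2^{\Omega(n^{1/13})}$.

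The loop has three lines, and we show that it cannot be shorter. We also prove hardness of approximation when there are many tap changers. To our knowledge, no hardness result was previously known for a single continuous tap changer in an otherwise exactly convexifiable OPF problem.

The reduction is in the spirit of the NP-hardness of quadratic programming with one negative eigenvalue [13]. It generates a parabola by repeated folding, an idea related to [14] and [15]. The main task here is to realize both the concave direction and the folds exactly, using passive lines, without losing exactness for fixed ratios.

Section II formulates the problem and establishes the exact cases. Section III proves the lower bounds. Section IV gives a four-bus example, and Section V concludes.

*Notations:*

- $\mathrm i$: the imaginary unit.
- $\bar z$ and $V^*$: the complex conjugate and the conjugate transpose.
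- $W\succeq0$: $W$ is Hermitian and positive semidefinite.
- $\delta_{kl}$: the Kronecker delta.

## II. PRELIMINARIES AND PROBLEM FORMULATION

Consider $n$ buses with arbitrary fixed shunts. Each line $(k,l)$ has a nonzero admittance $y_{kl}=g_{kl}-\mathrm ib_{kl}$ with $g_{kl},b_{kl}\ge0$. As in [1], an ideal transformer joins buses 1 and 2. It imposes $V_1=\eta V_2$ and carries a free complex power $T$. Let $Y$ be the admittance matrix without the transformer. With $W=VV^*$, the net injections are

$$P_k+\mathrm iQ_k=\sum_l\bar Y_{kl}W_{kl}+T(\delta_{k1}-\delta_{k2}).$$

Given prices $c_k\ge0$, we minimize $\sum_kc_kP_k$ subject to

$$P_k\le P_{k,\max},\qquad Q_k\le Q_{k,\max},\qquad V_{k,\min}^2\le W_{kk}\le V_{k,\max}^2. \tag{1}$$

The voltage limits are positive and finite. The power limits absorb the loads and may be infinite. The absence of lower power limits is called load over-satisfaction.

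There are three versions of the problem. Each is relaxed by replacing $W=VV^*$ with $W\succeq0$ and replacing $V_1=\eta V_2$ as follows.

**Optimization 1 (fixed ratio):** The number $\eta>0$ is given, so this is a classical OPF problem. The relaxation uses $W_{11}-2\eta\,\mathrm{Re}\,W_{12}+\eta^2W_{22}=0$.

**Optimization 2 (complex ratio):** The variable $\eta$ is complex, with $0<\eta_{\min}\le|\eta|\le\eta_{\max}$. The relaxation uses $\eta_{\min}^2W_{22}\le W_{11}\le\eta_{\max}^2W_{22}$.

**Optimization 3 (tap changer):** The variable $\eta\in[\eta_{\min},\eta_{\max}]$ is real. The relaxation is that of Optimization 2, with $W_{12}$ also required to be real and nonnegative. This is the Hermitian form of the relaxation in [1, Section III-C].

The duality gap is *zero* if a problem and its relaxation have the same value, taken to be $+\infty$ under infeasibility. We call a relaxation *exact* if each of its feasible points can be replaced by a feasible point of the original problem with the same $W_{kk}$ and no larger $P_k$ or $Q_k$, for all $k$. Exactness implies zero duality gap.

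### A. Previous Results

Part (i) of the next theorem is known [3]–[5], and part (ii) is a variant of the results on triangles in [6]. We give a full proof because the lower bounds are measured against this precise statement.

**Theorem 1:** Suppose that the lines form a tree, and let $\ell$ be the number of lines on the path from bus 1 to bus 2. For all limits in (1), the relaxation is exact for:

(i) the network without the transformer, and Optimization 2;

(ii) Optimization 1, for every $\eta>0$, if $\ell\le3$;

(iii) Optimization 3, if $\ell\le2$.

*Proof:* Let $W$ be feasible for the relaxation, and put $r_k=\sqrt{W_{kk}}$. The diagonal will be kept fixed. Increasing $\mathrm{Re}\,W_{kl}$ by $\delta$ changes the injections at both ends of the line $(k,l)$ by $-(g_{kl}+\mathrm ib_{kl})\delta$. Hence each line can be brought to $|W_{kl}|=r_kr_l$ without increasing any injection. On a tree, such entries are realized by a voltage vector. This proves (i). It also proves (ii) and (iii) for $\ell=1$, where $W_{12}$ becomes $r_1r_2$.

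For $\ell\in\{2,3\}$, treat the lines off the loop in the same way. Let $\mathcal K$ be the compact convex set of matrices $X\succeq0$, indexed by the loop buses, that have diagonal $r_k^2$ and satisfy the relaxed transformer constraint. Since $T$ is free, only the sum of the injections at buses 1 and 2 matters. Let $h_1(X),\dots,h_J(X)$ be the active and reactive contributions of the loop lines to this sum and to the injections at the other loop buses.

It suffices to show that *every minimizer over $\mathcal K$ of a strictly positive combination of the $h_j$ has rank one*. Indeed, let $X^0$ be the restriction of $W$, and let $X^\omega$ minimize

$$\sum_j\exp\big(\omega(h_j(X)-h_j(X^0))\big)$$

over $\mathcal K$. By first-order optimality, $X^\omega$ minimizes a strictly positive combination, so it has rank one. Moreover, $h_j(X^\omega)\le h_j(X^0)+(\ln J)/\omega$. A limit point as $\omega\to\infty$ gives the required loop voltages, whose phases extend along the remaining lines.

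Let $\lambda_k,\mu_k>0$ be the active and reactive weights, which agree at buses 1 and 2. Up to a constant, the combination is $-\mathrm{Re}\sum\zeta_{kl}X_{kl}$, summed over the loop lines, where $\zeta_{kl}=g_{kl}\zeta'_{kl}+b_{kl}\zeta''_{kl}$ and

$$\zeta'_{kl}=\lambda_k+\lambda_l+\mathrm i(\mu_l-\mu_k),\qquad \zeta''_{kl}=\mu_k+\mu_l+\mathrm i(\lambda_k-\lambda_l). \tag{2}$$

*Case $\ell=2$.* Let bus 3 be the middle bus. The lines $(1,3)$ and $(2,3)$ have the same $\zeta'$ and $\zeta''$, and $\mathrm{Re}(\zeta'\bar\zeta'')=2(\lambda_1\mu_3+\lambda_3\mu_1)>0$. Thus $\mathrm{Re}(\zeta_{13}\bar\zeta_{23})>0$. Viewing $X$ as a Gram matrix gives

$$\mathrm{Re}(\zeta_{13}X_{13}+\zeta_{23}X_{23})\le r_3\Big(|\zeta_{13}|^2r_1^2+|\zeta_{23}|^2r_2^2+2\,\mathrm{Re}(\zeta_{13}\bar\zeta_{23})X_{12}\Big)^{1/2}.$$

The left side is maximal exactly when $X_{12}=r_1r_2$ and this Cauchy–Schwarz inequality is tight. Then $X$ has rank one.

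*Case $\ell=3$, fixed ratio.* Let the path be $1,3,4,2$. Row 2 of $X$ is row 1 divided by $\eta$. Eliminating it identifies $\mathcal K$ with all positive semidefinite matrices on $\{1,3,4\}$ having the given diagonal. The coefficient $\zeta_{41}=\zeta_{42}/\eta$ is again a nonnegative combination of the numbers in (2).

Slater's condition holds, so a minimizer satisfies $AX=0$ for some $A\succeq0$ with off-diagonal entries $A_{lk}=-\zeta_{kl}/2$. If $\operatorname{rank}X\ge2$, then $\operatorname{rank}A\le1$. This gives $A_{31}A_{43}A_{14}\ge0$, so $\zeta_{13}\zeta_{34}\zeta_{41}$ is a negative real number. To rule this out, we show that the sum of the three arguments lies in $(-\pi,\pi)$.

All numbers in (2) have arguments in $(-\pi/2,\pi/2)$. Label each line of the directed triangle by whichever of $\zeta',\zeta''$ has the larger argument. That argument bounds $\arg\zeta$ from above. If all labels agree, the three imaginary parts sum to zero. One argument is then nonpositive, so the sum is below $\pi$.

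Otherwise, some bus $k$ is entered by a line labeled $\zeta'$ and left by a line labeled $\zeta''$. Their arguments sum to less than

$$\arctan(\mu_k/\lambda_k)+\arctan(\lambda_k/\mu_k)=\pi/2,$$

and the total is again below $\pi$. Reversing the orientation conjugates every $\zeta$, so the total also exceeds $-\pi$. ■

### B. Problem Statement

The hypothesis in [1] is that $Y$ lies in the set $\mathcal D$ of matrices with zero duality gap for all *two-sided* limits at all buses. Taken literally, this set contains only diagonal matrices.

To see this, fix $|V_k|=r_k$ and $P_k+\mathrm iQ_k=\bar Y_{kk}r_k^2$ at every bus, with loose line limits. Then $\operatorname{diag}(r_k^2)$ is feasible for the relaxation. A feasible voltage vector would satisfy $\sum_{l\ne k}Y_{kl}V_l=0$ for every $k$. This is impossible if an off-diagonal entry $Y_{kl}$ is nonzero and $r_l$ is much larger than the other magnitudes.

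We therefore test the principle of [1] under the one-sided version of its hypothesis, which Theorem 1 shows to be satisfiable. We grant this hypothesis both for $Y$ and for every fixed ratio. The first case left open is Optimization 3 with $\ell=3$.

## III. MAIN RESULTS

From now on the ratio range is $[0.95,1.05]$, and there are no reactive power limits. Buses 1 and 2 have equal prices and no power limits, so $T$ affects neither cost nor feasibility. One may choose it so that bus 2 has no injection. The cost is a sum over shunts and lines, with the line $(k,l)$ contributing

$$g_{kl}\big(c_k|V_k|^2+c_l|V_l|^2\big)-\mathrm{Re}\big\{(c_k\bar y_{kl}+c_ly_{kl})V_k\bar V_l\big\}. \tag{3}$$

### A. A Loop with Concave Cost

The *basic loop* has four buses, the transformer, and the data

$$y_{13}=y_{42}=1-30\mathrm i,\qquad y_{34}=9,\qquad (c_1,c_2,c_3,c_4)=(1,\,1,\,0.9,\,1.1).$$

Bus 1 has a shunt conductance $1081/3600$. The only limits are $|V_1|\in[0.95,1.05]$, $|V_2|=1$ and $|V_3|,|V_4|\in[0.9,1.2]$. Put

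$$\alpha=0.95+1.5\mathrm i,\qquad\gamma=1.05+1.5\mathrm i,\qquad\kappa=501/800.$$

**Lemma 1:** For every $\eta\in[0.95,1.05]$, the minimum cost of the basic loop is $-\kappa(\eta-1)^2-1/20$.

*Proof:* By (3), the cost is

$$\tfrac{4681}{3600}|V_1|^2+|V_2|^2+9|V_3|^2+11|V_4|^2-2\,\mathrm{Re}\{\alpha V_1\bar V_3+9V_3\bar V_4+\gamma V_4\bar V_2\}.$$

We have $|\alpha|^2=3.1525$, $|\gamma|^2=3.3525$ and $\alpha\gamma=-2\kappa+3\mathrm i$. Completing squares therefore gives

$$9\Big|V_3-V_4-\frac{\alpha V_1}9\Big|^2+2\Big|V_4-\frac{\alpha V_1+\bar\gamma V_2}2\Big|^2-\kappa|V_1-V_2|^2+3\,\mathrm{Im}\{V_1\bar V_2\}-\frac{|V_2|^2}{20}. \tag{4}$$

Normalize $V_2=1$ and $V_1=\eta$. The first two terms vanish at

$$V_4=1+\alpha(\eta-1)/2,\qquad V_3=V_4+\alpha\eta/9. \tag{5}$$

Both voltages have the form $1+\alpha s$ with $-0.025\le s\le0.142$. Their squared magnitudes lie in $[0.95,1.34]$, so they are feasible. ■

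### B. A Feeder That Folds the Voltage

We next build a path whose cost lies above a convex parabola and can touch it at exponentially many points.

Let $f=(f_1,\dots,f_{N+1})$ satisfy $\sum_j|f_j|\le10^{-3}$. Define $o_0=1$ and, for $1\le j\le N$,

$$o_j=o_{j-1}-5f_j,\qquad z_j=o_{j-1}-2f_j=o_j+3f_j.$$

All these numbers are within $0.005$ of 1.

The *feeder* starts at bus 1, also called $A_0$. Its stage $j\in\{1,\dots,N\}$ is the path $A_{j-1},Z_j,B_j,M_j,A_j$. The four lines are purely resistive, with resistances $6/\kappa$, $2/\kappa$, $1/\kappa$ and $1/\kappa$ in that order. A last line of resistance $1/\kappa$ joins $A_N$ to a bus $F$. The bus data are as follows.

| Bus | Price | $P_{\max}$ | Voltage magnitude |
|---|---|---|---|
| $Z_j$ | 0 | 0 | $z_j$ |
| $B_j$ | 1 | 0 | $[0.95,\,1.05]$ |
| $M_j$ | 0 | 0 | $[z_j-\frac32f_j,\,1.05]$ |
| $A_j$ | 1 | $\infty$ | $[0.95,\,1.05]$ |
| $F$ | 1 | $\infty$ | $o_N+\frac12f_{N+1}$ |

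Write $|V_{A_j}|=o_j+\xi_j$. Given $\xi_0$, the *folded profile* is defined by

$$\xi_j=f_j+\max\Big\{\tfrac13(\xi_{j-1}-f_j),\,-\tfrac23(\xi_{j-1}-f_j)\Big\}, \tag{6a}$$

$$3|V_{B_j}|=4z_j-|V_{A_{j-1}}|,\qquad 2|V_{M_j}|=|V_{B_j}|+|V_{A_j}|, \tag{6b}$$

with all voltages in phase with $V_1$. Put $C(f)=\frac52\sum_{j=1}^Nf_j^2-\frac14f_{N+1}^2$.

**Lemma 2:** Let $|\xi_0|\le0.05$. The folded profile is feasible, and every feasible profile has feeder cost at least $\kappa\big(\xi_0^2/2+C(f)\big)$. Equality implies (6) and $\xi_N=f_{N+1}$. Conversely, a folded profile with $\xi_N=f_{N+1}$ attains equality.

*Proof:* Aligning all phases with that of $V_1$ does not increase the active power entering any feeder line at either end. We may therefore take the voltages to be real and positive.

Fix a stage, and write $z=z_j$ and $f=f_j$. Denote the voltages of $A_{j-1},B_j,M_j,A_j$ by $z+v_0,\dots,z+v_3$. Then $\xi_{j-1}=v_0-2f$ and $\xi_j=v_3+3f$. With $s=v_0+3v_1$ and $t=v_1+v_3-2v_2$, we have

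$$P_{Z_j}=-\frac{\kappa zs}6,\qquad P_{B_j}=-\frac{\kappa(z+v_1)(2v_2-3v_1)}2,\qquad P_{M_j}=-\kappa(z+v_2)t.$$

The three power limits and the lower voltage limit at $M_j$ thus read

$$s\ge0,\qquad 2v_2-3v_1\ge0,\qquad t\ge0,\qquad 2v_2+3f\ge0. \tag{7}$$

Adding $t$ to the second and fourth expressions shows that

$$p:=v_3-2v_1\ge0,\qquad q:=v_3+v_1+3f\ge0.$$

The cost of the stage is its loss minus $P_{Z_j}+P_{M_j}$. After division by $\kappa$, this is

$$\frac{v_0^2}6+\frac{v_1^2}2+\frac{(v_3-v_1)^2}2+\frac{t^2}2+\frac{zs}6+(z+v_2)t.$$

Direct expansion shows that it equals

$$\frac{\xi_{j-1}^2-\xi_j^2}2+\frac52f^2+pq+\frac s6(z+6v_1-2v_0+12f)+t\Big(z+v_2+\frac t2\Big). \tag{8}$$

The factor multiplying $t$ is positive. So is the factor multiplying $s/6$, since it equals

$$6(z+v_1)-2(z+v_0)-3z+12f\ge5.7-2.1-3.015-0.012>0.$$

Hence the last three terms of (8) are nonnegative, and they all vanish exactly when $s=t=pq=0$. This means that $v_1=-v_0/3$, $2v_2=v_1+v_3$ and $v_3=\max\{2v_1,-v_1-3f\}$, which is (6).

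The last line of the feeder costs $\kappa$ times

$$\big(\xi_N-\tfrac12f_{N+1}\big)^2=\tfrac12\xi_N^2-\tfrac14f_{N+1}^2+\tfrac12(\xi_N-f_{N+1})^2.$$

Adding (8) over all stages to this identity proves the bound and the statements about equality.

It remains to check that the folded profile is feasible. It has $s=t=0$ and $p,q\ge0$, so it satisfies (7). By induction, $|\xi_j|\le\frac23|\xi_{j-1}|+\frac53|f_j|\le0.035$ for $j\ge1$. Thus $|V_{A_j}|$ is within $0.04$ of 1. By (6b), so are $|V_{B_j}|$ and $|V_{M_j}|$. ■

### C. Optimization of One Transformer Ratio

Let $\mathcal N_m$ consist of the basic loop and two feeders attached at bus 1, each with $N=2m$ stages. It has $n=16m+6$ buses, and its lines form a tree with $\ell=3$. Its admittances, prices and power limits come from a finite set independent of $m$. The parameters $f$ and $f'$ of the two feeders affect only the voltage limits.

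**Theorem 2:** On $\mathcal N_m$, Optimization 1 for every ratio and Optimization 2 have zero duality gap for all limits in (1). In contrast, Optimization 3 has the following properties.

(i) Given $m$, rational voltage limits in $[0.9,1.2]$ and a rational threshold, it is NP-hard to decide whether the optimal value is at most the threshold. This holds even for instances in which every ratio is feasible.

(ii) Unless P = NP, the optimal value cannot be computed within additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

(iii) For suitable voltage limits, there are exactly $4^m$ optimal ratios.

*Proof:* The first sentence follows from Theorem 1. By Lemmas 1 and 2, every ratio is feasible. Both feeders have $\xi_0=\eta-1$, so their two parabolas cancel that of the loop. The cost is therefore at least

$$C^*=\kappa\big(C(f)+C(f')\big)-1/20.$$

A ratio attains $C^*$ exactly when (6a) ends at $f_{N+1}$ in the first feeder and at $f'_{N+1}$ in the second.

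*Step 1: the touching points of one feeder.* Given $a_0,\dots,a_N$, set $f_j=a_0+\dots+a_{j-1}$, with $f_0=0$, and $u_j=\xi_j-f_j$. Then (6a) together with $\xi_N=f_{N+1}$ is equivalent to $u_1,\dots,u_N\ge0$ and

$$u_N=a_N,\qquad u_{j-1}=a_{j-1}+\sigma_ju_j\quad(1\le j\le N) \tag{9}$$

for some $\sigma\in\{3,-\frac32\}^N$. Denote the solution of (9) by $u(\sigma)$. With $\pi_0=1$ and $\pi_j=\sigma_1\cdots\sigma_j$, it satisfies $u_0(\sigma)=\sum_{j=0}^Na_j\pi_j$.

Choose $a_j=10^{-j-3}$ for $j\ge1$ and $a_0=-\sum_{j\ge1}a_j$. Then $\sum_j|f_j|<2\cdot10^{-4}$ and $|u_0(\sigma)|<10^{-3}$. For every $\sigma$ and $j\ge1$,

$$u_j(\sigma)\ge a_j\Big(1-\sum_{k\ge1}0.3^k\Big)=\tfrac47a_j. \tag{10}$$

Thus every $\sigma$ gives a touching point. If $\sigma$ and $\sigma'$ first differ at index $j$, then

$$|u_0(\sigma)-u_0(\sigma')|\ge|\pi_{j-1}|\cdot\big(3+\tfrac32\big)\cdot\tfrac47a_j>2a_N. \tag{11}$$

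The $2^N$ touching points are therefore distinct. Taking $f'=f$ proves (iii).

*Step 2: an encoding of Subset Sum.* Given integers $w_0,\dots,w_m$, it is NP-complete to decide whether

$$\sum_{i=1}^mw_ix_i=w_0,\qquad x\in\{0,1\}^m \tag{12}$$

has a solution. The numbers $\tau_j=(2/3)^j\pi_j$ are integers with $|\tau_j|\le2^j$. Call $\sigma$ *paired* if $\sigma_{2i-1}\ne\sigma_{2i}$ for all $i$, or equivalently if $\tau_{2i}=(-2)^i$ for all $i$. Put

$$x_i(\sigma)=\frac13\Big(1+\frac{\tau_{2i-1}}{(-2)^{i-1}}\Big).$$

This maps the paired sequences bijectively onto $\{0,1\}^m$, with $\sigma_{2i-1}=\frac92x_i-\frac32$.

Let $K=4^{m+1}\big(1+\sum_{i=0}^m|w_i|\big)$ and

$$\Lambda(\sigma)=\Big(\sum_{i=1}^mw_ix_i(\sigma)-w_0\Big)+\sum_{i=1}^mK^i\big(\tau_{2i}-(-2)^i\big).$$

Each of the $m+1$ bracketed coefficients has absolute value at most $K/2$, and the last $m$ are integers. If $i$ is the largest index with $\tau_{2i}\ne(-2)^i$, then

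$$|\Lambda(\sigma)|\ge K^i-\frac K2\cdot\frac{K^i-1}{K-1}>0.$$

Hence $\Lambda(\sigma)=0$ if and only if $\sigma$ is paired and $x(\sigma)$ solves (12). Moreover, $\Lambda=\sum_{j=0}^N\beta_j\pi_j$, where the rational coefficients $\beta_j$ are computable in polynomial time and $\beta_N\ne0$.

*Step 3: the second feeder.* Define $\theta>0$ by $\theta\sum_j3^j|\beta_j|=a_N/2$. Let $f'$ and $u'$ arise from $a'_j=a_j+\theta\beta_j$ as in Step 1. Then $|f'_j-f_j|\le a_N/2$, so $\sum_j|f'_j|\le10^{-3}$. Also $|u'_j(\sigma)-u_j(\sigma)|\le a_N/2$, so (10) gives $u'_j(\sigma)>0$ for $j\ge1$.

Consequently, a ratio attains $C^*$ exactly when $\eta-1=u_0(\sigma)=u'_0(\sigma')$ for some $\sigma,\sigma'$. By (11), this forces $\sigma=\sigma'$. Since

$$u'_0(\sigma)-u_0(\sigma)=\theta\Lambda(\sigma), \tag{13}$$

the value $C^*$ is attained if and only if (12) is solvable. The optimum is attained by compactness, so (i) follows.

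Finally, by Lemma 1 and (7), the optimal value is the minimum of a rational quadratic function of the voltage magnitudes over a rational polytope. Such a minimum is a rational number of polynomial bit length [16]. If it exceeds $C^*$, it does so by at least $2^{-L}$, with $L$ polynomial in the input length. This proves (ii). ■

*Remark:* The hard instances do not rely on discarding power. Choose $T$ so that bus 2 has no injection. Then all injections are bounded by an absolute constant within the voltage limits. Give every bus a sufficiently large fixed load and a generator with lower limit zero, and replace the missing limits by sufficiently wide finite ones. These constraints exclude no feasible voltage vector and can only strengthen the relaxations. The result is an instance of the model in [1], with exact power balance, which is equally hard and still has zero duality gap at every fixed ratio.

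### D. Limits of Stronger Convexifications

One might hope to restore zero duality gap with a larger semidefinite program. We give two lower bounds that need no complexity assumption.

First, set $V_2=1$ and $V_1=\eta$. Optimization 3 becomes a problem with quadratic constraints $h\ge0$ in $\eta$ and the real and imaginary parts of the other voltages. Its *moment relaxation of order $d$* minimizes $L(\text{cost})$ over linear functionals $L$ on polynomials of degree at most $2d$. The functionals must satisfy $L(1)=1$, $L(\phi^2)\ge0$ and $L(h\phi^2)\ge0$ whenever the degrees allow.

Second, for each of Optimizations 1–3, define

$$\mathcal R=\operatorname{conv}\big\{(|V_1|^2,\dots,|V_n|^2,C):\ V\text{ is feasible with cost at most }C\big\}.$$

A *semidefinite lift of size $D$* expresses a set as an affine image of an affine section of the cone of real $D\times D$ positive semidefinite matrices. By Theorem 1, $\mathcal R$ has a lift of size $O(n)$ for Optimizations 1 and 2 on $\mathcal N_m$.

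We use two published results.

- Grigoriev [17]: let $m$ be odd and $\rho=2\sum_ix_i-m$. There is a linear functional $\tilde{\mathbb E}$ on the functions on $\{0,1\}^m$ of degree at most $m-1$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}\phi^2\ge0$ for $\deg\phi\le(m-1)/2$, and $\tilde{\mathbb E}(\rho\phi)=0$ for $\deg\phi\le m-2$.
- Lee, Raghavendra and Steurer [18]: every semidefinite lift of the correlation polytope $\operatorname{conv}\{yy^T:y\in\{0,1\}^k\}$ has size $2^{\Omega(k^{2/13})}$.

**Theorem 3:** Consider Optimization 3 on $\mathcal N_m$.

(i) For odd $m$, there are voltage limits for which every moment relaxation of order $1\le d\le(m-5)/4$ has value strictly below the optimum.

(ii) For $m=k^2$, there are voltage limits for which every semidefinite lift of $\mathcal R$ has size $2^{\Omega(m^{1/13})}$.

*Proof:* For the paired sequence with bits $x$, the recursion (9) gives

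$$\begin{aligned}u_{2i-1}&=a_{2i-1}+\big(3-\tfrac92x_i\big)u_{2i},\\ u_{2i-2}&=a_{2i-2}+\big(\tfrac92x_i-\tfrac32\big)a_{2i-1}-\tfrac92u_{2i}.\end{aligned} \tag{14}$$

The same holds for $u'$ and $a'$.

(i) Apply the reduction to the unsolvable equation $\rho(x)=0$. The optimum then exceeds $C^*$. For $x\in\{0,1\}^m$, put $\eta(x)=1+u_0$ and $\eta'(x)=1+u'_0$. By (13), $\eta'-\eta=\theta\rho$.

Define $V(x)$ as follows. On the loop and the first feeder, use (5) and the folded profile for the ratio $\eta(x)$. At the remaining buses, use the folded profile of the second feeder for $\eta'(x)$. By (14), the even-indexed $u_j,u'_j$ are affine in $x$. Every feeder voltage therefore has degree at most two, and the voltages of any one stage become affine once one bit is fixed.

The only inconsistency in $V(x)$ is on the first line of the second feeder, which starts at $\eta$ instead of $\eta'$. Hence the cost of $V(x)$ is $C^*$ plus $\rho$ times an affine function. The injection at the bus $Z_1$ of that feeder is a constant multiple of $\rho$. All other constraints hold at every $x$.

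We claim that each of these other constraint functions is, on the cube, a sum of squares of polynomials of degree at most four. Call a function *simple* if it is nonnegative on the cube and becomes affine once some one bit is fixed. A nonnegative affine function is a nonnegative combination of 1 and the literals $x_i$, $1-x_i$. A product of two simple functions is thus a nonnegative combination of products of at most four literals, and each such product equals its own square.

The voltage limits at bus 1 and on the feeders factor into two simple functions, as differences of squares. The power limits do so by the injection formulas in the proof of Lemma 2. The limits at buses 3 and 4 are quadratics in $\eta$ that are nonnegative on $[0.95,1.05]$. By the Markov–Lukács theorem, each is a sum of squares of affine functions plus a nonnegative multiple of $(\eta-0.95)(1.05-\eta)$. This proves the claim.

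Now set $L(\phi)=\tilde{\mathbb E}\,\phi(V(x))$. In the conditions defining the relaxation, all multiples of $\rho$ are annihilated. All remaining terms are squares of polynomials of degree at most $2(d-1)+4\le(m-1)/2$. Thus $L$ is feasible, and its value is $C^*$.

(ii) We aggregate equations into one knapsack equation, in the manner of [19]. Take $m=k^2$ bits $y_i,y_{ij},s_{ij}$, for $i<j$, subject to

$$y_i+y_j-2y_{ij}-s_{ij}=0.$$

For each $y\in\{0,1\}^k$ these equations have a unique solution, and it has $y_{ij}=y_iy_j$. Each left side is an integer of absolute value at most three. Adding the equations with distinct powers of 4 as weights therefore gives one equivalent equation of the form (12).

Apply the reduction to this equation. The section $C=C^*$ of $\mathcal R$ is the convex hull of the optimal squared magnitudes, and these correspond to the solutions of (12). By (6b), every optimal point satisfies

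$$8z_j|V_{A_{j-1}}|=16z_j^2+|V_{A_{j-1}}|^2-9|V_{B_j}|^2.$$

So $u_0,\dots,u_{N-1}$ are affine functions of the squared magnitudes at optimal points, while $u_N$ is constant. By the second line of (14), the bits are affine functions of the squared magnitudes as well. The correlation polytope is thus an affine image of an affine section of $\mathcal R$, and [18] applies. ■

### E. Optimization of Many Transformer Ratios

Theorem 2 uses voltage limits with many digits and does not exclude approximation to a fixed accuracy. With many tap changers, that accuracy is also out of reach.

**Theorem 4:** There are a constant $\delta>0$ and a family of meshed networks with $\Theta(n)$ tap changers, no reactive limits, and data from a fixed finite set, with the following properties. The duality gap is zero for every fixed vector of ratios. With variable real ratios, it is NP-hard to approximate the optimal value within additive error $\delta n$.

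*Proof:* Let $G$ be a cubic graph with $\nu$ vertices. Take one basic loop for each vertex $i$, with ratio $1+\xi_i$, and call its bus 1 the root. For each edge $ij$, add a bus with price 0, voltage magnitude 1 and $P_{\max}=0$. Join it to the roots $i$ and $j$ by resistive lines of conductance $\kappa/63$. The network has $n=11\nu/2$ buses.

Fix the ratios and a feasible point of the relaxation. Treat each loop as in Theorem 1, and rotate it so that its root has phase zero. Give the added buses phase zero. This maximizes $\mathrm{Re}\,W_{kl}$ on the added lines, so no active injection increases. The duality gap is therefore zero.

With variable ratios, the phases may be aligned in the same way. The limit at the bus of the edge $ij$ then reads $\xi_i+\xi_j\ge0$. By Lemma 1, the least cost at feasible ratios is

$$-\frac\nu{20}+\frac\kappa{21}\sum_i\big(\xi_i-20\xi_i^2\big).$$

A summand is nonnegative on $[0,0.05]$ and vanishes at $0.05$. On $[-0.05,0)$ its minimum is $-0.1$, attained at $-0.05$. The vertices with $\xi_i<0$ form an independent set. Conversely, it is feasible to take $\xi_i=-0.05$ on any independent set and $\xi_i=0.05$ elsewhere.

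The optimal value is therefore $-\nu/20-\kappa\,\iota(G)/210$, where $\iota(G)\ge\nu/4$ is the independence number. On cubic graphs, it is NP-hard to approximate $\iota(G)$ within some constant factor greater than one [20]. The result follows. ■

## IV. NUMERICAL EXAMPLE

The basic loop alone already gives a gap for the relaxation in [1]. By Lemma 1, Optimization 3 has the optimal value

$$-1/20-\kappa/400\approx-0.0516,$$

attained at both ends of the ratio range. By Theorem 1, every fixed ratio has zero duality gap.

Now take the two vectors with $V_2=1$ and $V_1=0.8\pm0.6\mathrm i$, choosing $V_3$ and $V_4$ so that the first two terms of (4) vanish. Let $W$ be the average of the two matrices $VV^*$. Then

$$W_{11}=W_{22}=1,\qquad W_{12}=0.8,\qquad W_{33}\approx1.403,\qquad W_{44}\approx1.125.$$

This matrix is feasible for the relaxation of Optimization 3. By (4), its cost is $-1/20-0.4\kappa=-0.3005$. The relaxation profits from two opposite phase shifts that cancel on average, although the transformer can produce neither.

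The inequality $W_{11}+\eta_{\min}\eta_{\max}W_{22}\le(\eta_{\min}+\eta_{\max})W_{12}$ from [11] closes the gap in this small example. By Theorem 3(ii), no polynomial-size semidefinite strengthening can describe $\mathcal R$ for all voltage limits once the two feeders are attached.

## V. CONCLUSIONS

We studied OPF with linear costs, load over-satisfaction and no line flow limits, on a tree closed by one transformer. Zero duality gap carries over to a variable real ratio when the loop has at most two lines. With three lines, fixed and complex ratios remain exactly convexifiable, but one real ratio makes the problem weakly NP-hard. It also defeats moment relaxations of sublinear order and exact semidefinite descriptions of polynomial size.

These are worst-case results, built from resistive feeders and finely tuned voltage limits, so they are consistent with the good behavior reported on benchmark systems. They show that a guarantee for tap changers cannot follow from zero duality gap for the classical OPF problem alone.
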